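# A Short Convergence Proof for Lin's Multiplicative Updates in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin modified the multiplicative updates for non-negative matrix factorization (NMF) so that every limit point is stationary. This paper gives a short proof of his theorem, for the same algorithm and under the same assumptions. One consequence of Jensen's inequality gives the decrease of the objective function by direct substitution, and one identity turns a vanishing step into the optimality conditions. No auxiliary function is minimized, and no matrix has to be shown positive definite. The same inequality also handles both of Lin's algorithms for the Kullback-Leibler divergence.

## 1 Introduction

NMF approximates a non-negative $n\times m$ matrix $V$ by a product $WH$, where $W\in R^{n\times r}$ and $H\in R^{r\times m}$ are also non-negative. The factors are usually sought by solving

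$$\min_{W\ge 0,\,H\ge 0}\quad f(W,H)\equiv\frac12\sum_{i,j}\big(V_{ij}-(WH)_{ij}\big)^2 \tag{1}$$

or, with the generalized Kullback-Leibler divergence,

$$\min_{W\ge 0,\,H\ge 0}\quad f(W,H)\equiv\sum_{i,j}\Big(V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}-V_{ij}+(WH)_{ij}\Big). \tag{2}$$

A term of (2) with $V_{ij}=0$ is read as $(WH)_{ij}$.

The updates of Lee and Seung (2001) never increase $f$, but this alone does not make their limit points stationary. Lin (2007) changed the step sizes and proved that every limit point of the resulting algorithm is a stationary point of (1). This is his main result, Theorem 7. His Theorem 13 is the counterpart for (2). (We use the numbering of the preprint version, which treats both problems.) The proof of Theorem 7 rests on five earlier theorems and a matrix lemma, and the divergence requires a separate, longer argument.

Mirzal (2010) restates Lin's auxiliary function argument in matrix form and extends it to orthogonal NMF. The other analyses that we know concern different algorithms and problems. Gillis and Glineur (2012), Takahashi et al. (2018), and Hood and Schein (2026) keep the variables above a positive constant, and Zhao and Tan (2018) require a positive $\ell_1$ penalty. These results do not contain Lin's theorem, in which the objective is unpenalized and entries may vanish.

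We give a self-contained proof in three short steps. Its starting point is the convexity splitting of De Pierro (1993, 1995) from emission tomography. Versions of this splitting are used to build auxiliary functions for NMF by Lee and Seung (2001) and Févotte and Idier (2011). Our observation is that, if Lin's safeguarded variables serve as the weights, it bounds the change of $f$ by partial derivatives whose values can be read off from his update rule. From Lin's treatment of (1) we keep the plan of showing that the steps vanish along a convergent subsequence.

Section 2 proves the inequality, and Section 3 completes the proof of the main theorem. Sections 4 and 5 apply the method to the two algorithms for (2). Section 6 compares the proofs.

## 2 Multiplicative Updates and a Convexity Inequality

Let $\circ$ denote the entrywise product. A non-negative pair $(W,H)$ is *stationary* if it satisfies the Karush-Kuhn-Tucker (KKT) conditions

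$$\nabla_Hf(W,H)\ge0,\qquad H\circ\nabla_Hf(W,H)=0, \tag{3}$$

and the same conditions for $W$.

Every algorithm below first updates $H$, and then updates $W$ by applying the same rule to $V^T\approx H^TW^T$. For fixed $W$, the objective is a sum over the columns of $H$. If $\mathbf h$ and $\mathbf v$ are corresponding columns of $H$ and $V$, their contribution has the form

$$\bar f(\mathbf h)\equiv\sum_{i=1}^n\phi_i\big((W\mathbf h)_i\big),$$

where each $\phi_i$ is convex and differentiable on an open interval. The interval is $(0,\infty)$ for a term of (2) with $v_i>0$, and the whole line otherwise. We write $\mathbf g\equiv\nabla\bar f(\mathbf h)$ throughout.

All updates will have the form $\mathbf h+\mathbf x\circ\mathbf u$ with $\mathbf x\ge0$. The case $\mathbf x=\mathbf h$ is a purely multiplicative step.

**Theorem 1** *Let $W\ge0$, $\mathbf x\ge0$, and $\mathbf u\in R^r$. If $\bar f$ is defined at $\mathbf h$ and at $\mathbf h+u_b\mathbf x$ for $b=1,\ldots,r$, then it is defined at $\mathbf h+\mathbf x\circ\mathbf u$, and*

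$$\bar f(\mathbf h+\mathbf x\circ\mathbf u)-\bar f(\mathbf h)\le\sum_{b}x_bu_b\,\nabla\bar f(\mathbf h+u_b\mathbf x)_b. \tag{4}$$

**Proof.** Fix $i$ and let $y=(W\mathbf h)_i$, $w_b=W_{ib}x_b\ge0$, and $s=\sum_bw_b$. If $s>0$, then $y+\sum_bw_bu_b$ is the average of the points $y+su_b$ with weights $w_b/s$. Using convexity twice,

$$\phi_i\Big(y+\sum_bw_bu_b\Big)-\phi_i(y)\le\sum_b\frac{w_b}{s}\big(\phi_i(y+su_b)-\phi_i(y)\big)\le\sum_bw_bu_b\,\phi_i'(y+su_b).$$

If $s=0$, the two outer expressions are both zero. Summing over $i$ gives (4). □

## 3 The Modified Update for (1) and Its Convergence

Written by columns, Lin's Algorithm 2 is as follows.

---

**Algorithm 1** Lin's update for (1)

1. Choose $\sigma>0$, $\delta>0$, $W^1\ge0$, and $H^1\ge0$.
2. For $k=1,2,\ldots$

   (a) With $W=W^k$, obtain $H^{k+1}$ by replacing each column $\mathbf h$ of $H^k$ with $\mathbf h^+=\mathbf h+\mathbf x\circ\mathbf u$, where
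   $$x_b\equiv\begin{cases}h_b&\text{if }g_b\ge0,\\ \max(h_b,\sigma)&\text{if }g_b<0,\end{cases}\qquad u_b\equiv\frac{-g_b}{(W^TW\mathbf x)_b+\delta}. \tag{5}$$

   (b) With $H^{k+1}$ fixed, obtain $W^{k+1}$ from $W^k$ by the transposed rule.

---

Here $\mathbf g=W^T(W\mathbf h-\mathbf v)$. Checking the two signs of $g_b$ gives the identity

$$x_b|g_b|=\max\big(h_b|g_b|,\,-\sigma g_b\big). \tag{6}$$

Its right side is continuous in $(W,\mathbf h)$, and is zero exactly when $h_bg_b=0$ and $g_b\ge0$. These are the conditions (3). In particular, a stationary point is left unchanged, so omitting Lin's stopping test makes no difference.

**Theorem 2** *If $W\ge0$ and $\mathbf h\ge0$, then $\mathbf h^+\ge0$ and*

$$\bar f(\mathbf h)-\bar f(\mathbf h^+)\ge\delta\sum_bx_bu_b^2. \tag{7}$$

**Proof.** We have $u_b\ge-1$ because $g_b\le(W^TW\mathbf h)_b\le(W^TW\mathbf x)_b$. A component can decrease only if $g_b>0$, and then $h_b^+=h_b(1+u_b)\ge0$. Moreover, by (5),

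$$\nabla\bar f(\mathbf h+u_b\mathbf x)_b=g_b+u_b(W^TW\mathbf x)_b=-\delta u_b.$$

Substituting this in (4) gives (7). □

The main theorem follows.

**Theorem 3 (Theorem 7 in Lin (2007))** *If $(W^*,H^*)$ is a limit point of the iterates of Algorithm 1, then it is stationary for (1).*

**Proof.** Take all limits along a subsequence on which $(W^k,H^k)\to(W^*,H^*)$. Fix a column, and let $W,\mathbf h,\mathbf g,\mathbf x,\mathbf u$ be the quantities in step (a) of iteration $k$.

By Theorem 2 the iterates are non-negative and no step increases $f$. Since $f\ge0$, the decreases tend to zero, so (7) gives $x_bu_b^2\to0$. As $x_b\le h_b+\sigma$ is bounded, $x_bu_b\to0$. Hence $H^{k+1}\to H^*$, and

$$x_b|g_b|=\big((W^TW\mathbf x)_b+\delta\big)\,|x_bu_b|\to0.$$

By (6), the conditions (3) hold at $(W^*,H^*)$.

Step (b) starts from $(W^k,H^{k+1})$, which also tends to $(W^*,H^*)$. The same argument, transposed, gives the conditions for $W$. □

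## 4 Minimizing the Divergence: The Two-stage Algorithm

For problem (2),

$$g_b=\Delta_b-\sum_{i:v_i>0}\frac{W_{ib}v_i}{(W\mathbf h)_i},\qquad\text{where }\Delta_b\equiv\sum_iW_{ib}.$$

Both of Lin's algorithms use the relative step

$$u_b\equiv\frac{-g_b}{\Delta_b+\delta}, \tag{8}$$

which exceeds $-1$ because $g_b\le\Delta_b$. For a column with $\mathbf v\ne\mathbf 0$, let $\mu\equiv\min_{i:v_i>0}(W\mathbf h)_i$. Note that $g_b<0$ forces $\mathbf v\neq\mathbf 0$ and $\Delta_b>0$. The following is Lin's Algorithm 4.

---

**Algorithm 2** Lin's two-stage update for (2)

1. Choose $\sigma>0$, $\delta>0$, and $W^1,H^1$ with positive entries.
2. For $k=1,2,\ldots$

   (a) Set $W=W^k$. For each column $\mathbf h$ of $H^k$, let $p_b=-g_b$ if $h_b\le\sigma$ and $g_b<0$, and let $p_b=0$ otherwise. Put
   $$M\equiv1+\max\frac{(\Delta^T\mathbf p)^2}{\mu\|\mathbf p\|^2}, \tag{9}$$
   where the maximum is over the columns with $\mathbf p\ne\mathbf 0$ and is zero if there are none. Add $\mathbf d\equiv\mathbf p/M$ to each column.

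   (b) Recompute the gradient. Obtain $H^{k+1}$ by replacing each resulting column $\mathbf h$ with $\mathbf h+\mathbf h\circ\mathbf u$, using (8).

   (c) With $H^{k+1}$ fixed, obtain $W^{k+1}$ by the transposes of (a) and (b).

---

One specialization of Theorem 1 covers both stages, as well as the algorithm of the next section.

**Theorem 4** *Let $W\ge0$ and let $\bar f(\mathbf h)$ be defined. Suppose that $\mathbf x\ge0$, that $u_b>-1$ for all $b$, and that*

$$(W\mathbf x)_i\le(W\mathbf h)_i\quad\text{whenever }v_i>0. \tag{10}$$

*Then*

$$\bar f(\mathbf h)-\bar f(\mathbf h+\mathbf x\circ\mathbf u)\ge-\sum_bx_bu_b\frac{g_b+\Delta_bu_b}{1+u_b}. \tag{11}$$

*In particular, for the step (8),*

$$\bar f(\mathbf h)-\bar f(\mathbf h+\mathbf x\circ\mathbf u)\ge\delta\sum_b\frac{x_bu_b^2}{1+u_b}. \tag{12}$$

**Proof.** If $v_i>0$, then $(W(\mathbf h+u_b\mathbf x))_i$ lies between the positive numbers $(W\mathbf h)_i$ and $(1+u_b)(W\mathbf h)_i$. So Theorem 1 applies, and for either sign of $u_b$,

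$$u_b\nabla\bar f(\mathbf h+u_b\mathbf x)_b\le u_b\Big(\Delta_b-\frac{\Delta_b-g_b}{1+u_b}\Big)=u_b\frac{g_b+\Delta_bu_b}{1+u_b}.$$

This proves (11). Under (8) we have $g_b+\Delta_bu_b=-\delta u_b$, which gives (12). □

**Theorem 5 (Theorem 13 in Lin (2007))** *If $(W^*,H^*)$ is a limit point of the iterates of Algorithm 2, then it is stationary for (2).*

**Proof.** All entries stay positive, since $\mathbf d\ge0$ and $u_b>-1$. Stage (b) satisfies (12) with $\mathbf x=\mathbf h$. For a column with $\mathbf d\ne\mathbf 0$ in stage (a), let $t=\Delta^T\mathbf d/\mu>0$. Since $(W\mathbf d)_i\le\Delta^T\mathbf d=t\mu$, we may use (11) with $\mathbf x=\mathbf d/t$ and every $u_b$ equal to $t$. With $\mathbf g^T\mathbf d=-M\|\mathbf d\|^2$ and (9), this gives

$$\bar f(\mathbf h)-\bar f(\mathbf h+\mathbf d)\ge\frac{M\|\mathbf d\|^2-(\Delta^T\mathbf d)^2/\mu}{1+t}\ge\frac{\|\mathbf d\|^2}{1+t}. \tag{13}$$

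Thus no stage increases $f$, and since $f\ge0$, the decreases tend to zero.

Take limits along a subsequence on which $(W^k,H^k)\to(W^*,H^*)$. Each term of (2) is non-negative, and a term with $V_{ij}>0$ tends to infinity as $(WH)_{ij}\to0$. Therefore

$$(W^*H^*)_{ij}>0\quad\text{whenever }V_{ij}>0. \tag{14}$$

Near $(W^*,H^*)$, then, the gradient is continuous, and $1/\mu$ and the step (8) are bounded. So are $M$ and $t$, since $1\le M\le1+\max\|\Delta\|^2/\mu$ by the Cauchy-Schwarz inequality.

By (13), $\mathbf d\to\mathbf 0$, so stage (b) also starts from points tending to $(W^*,H^*)$. There (12) gives $h_bu_b^2\to0$, and hence $h_bu_b\to0$. It follows that $H^{k+1}\to H^*$ and

$$h_bg_b=-(\Delta_b+\delta)h_bu_b\to0.$$

If $g_b$ had a negative limit, then $h_b\to0$, and in stage (a) we would eventually have $-g_b=Md_b\to0$, a contradiction. This proves (3). Since $(W^k,H^{k+1})\to(W^*,H^*)$, transposition gives the conditions for $W$. □

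## 5 Minimizing the Divergence: The Row-by-row Algorithm

Lin's Algorithm 5 dispenses with the first stage by changing only one component of each column at a time. (We read the misprinted $V_{ib}$ in his equation (84) as $V_{ij}$.)

---

**Algorithm 3** Lin's row-by-row update for (2)

1. Choose $\sigma>0$, $\delta>0$, and $W^1,H^1$ with positive entries.
2. For $k=1,2,\ldots$

   (a) Start from $(W^k,H^k)$. For $b=1,\ldots,r$ in turn, recompute the gradient and add $x_bu_b$ to the component $h_b$ of each column, using (8) and
   $$x_b\equiv\begin{cases}\min\Big(\sigma,\ \min\limits_{i:\,v_i>0,\,W_{ib}>0}\dfrac{(W\mathbf h)_i}{W_{ib}}\Big)&\text{if }h_b\le\sigma\text{ and }g_b<0,\\ h_b&\text{otherwise.}\end{cases} \tag{15}$$
   The result is $H^{k+1}$.

   (b) With $H^{k+1}$ fixed, obtain $W^{k+1}$ by the transposed rule.

---

**Theorem 6** *If $(W^*,H^*)$ is a limit point of the iterates of Algorithm 3, then it is stationary for (2).*

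**Proof.** In the update of row $b$, set the other components of $\mathbf x$ to zero. Since $W_{ib}h_b\le(W\mathbf h)_i$, condition (10) holds and $h_b\le x_b\le h_b+\sigma$. Entries stay positive, because $u_b>-1$ and $x_b=h_b$ whenever $u_b<0$. So (12) holds for every update. As before, the decreases tend to zero and (14) holds.

Take limits along a subsequence on which $(W^k,H^k)\to(W^*,H^*)$. For the first row, (12) gives $x_1u_1\to0$, so the second row is updated from points with the same limit. By induction, $x_bu_b\to0$ for every $b$. Hence $H^{k+1}\to H^*$ and

$$h_b|g_b|\le x_b|g_b|=(\Delta_b+\delta)|x_bu_b|\to0.$$

If $g_b$ had a negative limit, then $x_b\to0$ and $h_b\to0$. The first case of (15) would eventually apply and give $x_b\ge\min(\sigma,\mu/\Delta_b)$, which is bounded away from zero by (14). This contradiction proves (3). Transposition gives the conditions for $W$. □

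## 6 Discussion and Conclusions

The proof is simpler than the original in three respects.

1. **Decrease for (1).** Lin separates the indices that violate the KKT conditions, minimizes a quadratic auxiliary function on them, and proves that a difference of two matrices is positive definite (his Theorems 3-4 and Lemma 1). The separation is needed because his auxiliary function divides by $x_b$. Inequality (4) has no such division, and the decrease follows from $\nabla\bar f(\mathbf h+u_b\mathbf x)_b=-\delta u_b$.

2. **Passage to the limit.** The vector $\mathbf x$ can jump when a partial derivative changes sign. Lin extracts a further subsequence on which it converges, and then treats the two KKT conditions separately (his Theorem 6). By (6), the product $x_b|g_b|$ is continuous and measures both conditions, so boundedness of $\mathbf x$ is enough.

3. **The divergence.** Lin's three separate calculations of the decrease (his Theorems 9, 10, and 14) become three choices of $\mathbf x$ and $\mathbf u$ in (11). With $\mathbf x=\mathbf h$, inequality (12) recovers his bound (71). We also avoid identifying a limit of $M$ and constructing an update at the limit point (his Theorem 12), since a bound on $M$ suffices.

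Like Lin's theorems, the results here describe the limit points of the modified algorithms. They do not assert that a limit point exists, and they make no claim about the unmodified updates of Lee and Seung.
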